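# TD Complexity: The Optimal Rate and Why It Needs a Target Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning takes gradient steps on an objective whose target parameter is itself being learned. Asadi et al. proved that this process converges when an optimization force dominates a target force. We determine how fast any deterministic algorithm built on these gradients can converge. For on-policy linear TD with discount $\gamma$ and feature condition number $\kappa$, the optimal rate per gradient is exactly $(\rho+\gamma)/(1+\rho\gamma)$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A momentum method with an averaged target attains it. Without a separate target parameter, the cost grows like $\kappa^p$ or faster instead of $\sqrt\kappa$, where $p\to1$ as $\gamma\to1$. For nonlinear objectives with force ratio $\eta<1$, we find the optimal number of gradients per digit of accuracy up to absolute constants. It is $\sqrt\kappa/(1-\eta)$ when the forces are measured in an arbitrary unknown norm, and $\sqrt{\kappa/(1-\eta)}+1/(1-\eta)$ when they are Euclidean.

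## 1 Introduction

TD learning [2] performs two tasks at once. It fits a function approximator to a target, and it updates that target by bootstrapping. The cost of each task alone is classical. A regression with condition number $\kappa$ takes order $\sqrt\kappa$ gradients per digit of accuracy [6, 7]. A fixed-point problem with contraction factor $\eta$ takes order $1/(1-\eta)$ evaluations per digit [15]. This paper determines the cost of doing both.

We work in the framework of Asadi, Sabach, Liu, Gottesman and Fakoor [1], who write TD and its relatives as

$$\theta^{t+1}\approx\arg\min_w H(\theta^t,w).\tag{1}$$

The parameter $\theta$ belongs to the target network and $w$ to the online network [5]. They call the curvature of $H$ in $w$ the optimization force, and the sensitivity of $\nabla_wH$ to $\theta$ the target force. If the ratio $\eta$ of the second to the first is below one, then (1) converges with any number $K$ of gradient steps per target.

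Their guarantee costs order $\kappa/(1-\eta)$ gradients per digit, and no choice of $K$ improves this order. Two questions follow. What is the best possible algorithm? And does keeping two sets of parameters make anything faster?

Our main contribution is to answer both. The table reports a complexity index $\chi$, which is about twice the number of gradients needed to divide the error by $e$. The symbols $\asymp$ and $\gtrsim$ hide absolute constants, $\kappa\ge2$, and $p=1/(1+\frac2\pi\arccos\eta)$.

| Problem class | $K$ steps per target | Any method with no target parameter | Optimal method |
|---|---|---|---|
| On-policy linear TD ($\eta=\gamma$) | $\asymp\frac{\kappa}{1-\gamma}$ at best | $\ge\big(\frac{\kappa-\gamma}{1-\gamma}\big)^p$ | $=\sqrt\kappa\,\frac{1+\gamma}{1-\gamma}$ |
| General $H$, forces in any norm | $\gtrsim\frac{\kappa}{1-\eta}$ | $\ge\big(\frac{\kappa-\eta}{1-\eta}\big)^p$ | $\asymp\frac{\sqrt\kappa}{1-\eta}$ |
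| General $H$, Euclidean forces [1] | $\asymp\frac{\kappa}{1-\eta}$ at best | $\ge\frac{\sqrt\kappa}{1-\eta}$ | $\asymp\sqrt{\frac{\kappa}{1-\eta}}+\frac1{1-\eta}$ |

The first row says that the costs of regression and bootstrapping multiply exactly. It also identifies a role for the target network in a setting where TD is already stable. For long horizons, no momentum scheme applied to the ordinary TD update beats plain TD by more than a constant factor. A target parameter makes a speedup of order $\sqrt\kappa$ possible.

We first explain the product formula on an example. We then treat linear TD, and finally general objectives. Proofs are collected in the appendix.

## 2 Problem Setting

A Markov reward process (MRP) has a finite state set, a transition matrix $P$, a reward vector $R$ and a discount $\gamma\in(0,1)$. Its value function is approximated by $\Phi\theta$, where the rows of $\Phi$ are feature vectors in $\mathbb R^n$. Given a state distribution $d$, put $D=\operatorname{diag}(d)$ and $\|v\|_D^2=v^\top Dv$. The TD objective is $H(\theta,w)=\frac12\|R+\gamma P\Phi\theta-\Phi w\|_D^2$, so that

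$$\nabla_wH(\theta,w)=Mw-B\theta-b,\tag{2}$$

with $M=\Phi^\top D\Phi$, $B=\gamma\Phi^\top DP\Phi$ and $b=\Phi^\top DR$. We call any problem with a gradient of the form (2) a *linear problem* $(M,B,b)$. Unmarked norms are Euclidean norms and their operator norms.

Fix $0<\mu<L$ and write $\kappa=L/\mu$. (In [1] this letter denotes the reciprocal.) The problem is *on-policy* if $P$ is irreducible and $d$ is its stationary distribution. Let $\mathcal L$ be the class of on-policy problems with discount $\gamma$ and $\mu I\preceq M\preceq LI$.

Jensen's inequality and stationarity give $\|Pv\|_D\le\|v\|_D$ [3]. Every problem in $\mathcal L$ therefore satisfies, with $\eta=\gamma$,

$$\mu I\preceq M\preceq LI,\qquad\|M^{-1/2}BM^{-1/2}\|\le\eta.\tag{3}$$

## 3 TD Learning as a First-Order Method

For $\eta\in(0,1)$, let $\mathcal G$ be the class of objectives $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$, in any dimension, with the following two properties.

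1. For each $\theta$, the function $H(\theta,\cdot)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
2. There is a norm $\|\cdot\|_\circ$ such that, for all arguments,
$$\langle\nabla_wH(\theta,w)-\nabla_wH(\theta,w'),\,w-w'\rangle\ge\|w-w'\|_\circ^2,$$
$$|\langle\nabla_wH(\theta,w)-\nabla_wH(\theta',w),\,u\rangle|\le\eta\,\|\theta-\theta'\|_\circ\|u\|_\circ .$$

Let $\mathcal E\subset\mathcal G$ be the subclass where $\|x\|_\circ=\sqrt\mu\,\|x\|$ works. This is exactly the class of [1], with optimization force $F_w=\mu$ and target force $F_\theta=\eta\mu$. Other norms are needed to cover on-policy TD: the choice $\|x\|_\circ=\|\Phi x\|_D$ shows that $\mathcal L\subset\mathcal G$ when $\eta=\gamma$.

The argument of [1, Proposition 4] shows that $\theta\mapsto\arg\min_wH(\theta,w)$ is an $\eta$-contraction in $\|\cdot\|_\circ$. Hence there is a unique $\theta^\star$ with $\nabla_wH(\theta^\star,\theta^\star)=0$.

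A *method* is a deterministic algorithm that knows $n,\mu,L,\eta$. It queries pairs $(\theta,w)$, receives $\nabla_wH(\theta,w)$, and outputs $\hat\theta$ after $T$ queries. Its queries and output may depend arbitrarily on earlier answers. It does not know the norm $\|\cdot\|_\circ$.

A method is *target-free* if $\theta=w$ in every query. It then sees only the ordinary expected TD update. This covers momentum, extragradient steps, adaptive step sizes and quasi-Newton rules applied to that update.

Taking the origin as the initial guess, define for a class $\mathcal C$

$$e_T(\mathcal C)=\inf_{\text{methods}}\ \sup_{H\in\mathcal C,\ \theta^\star\ne0}\frac{\|\hat\theta-\theta^\star\|}{\|\theta^\star\|},\qquad q(\mathcal C)=\limsup_{T\to\infty}e_T(\mathcal C)^{1/T},\qquad\chi(\mathcal C)=\frac{1+q(\mathcal C)}{1-q(\mathcal C)}.$$

Write $e_T^0$ and $\chi^0$ for the same quantities restricted to target-free methods. The asymptotic number of queries per factor $e$ of accuracy is $1/\ln(1/q)$, which lies between $(\chi-1)/2$ and $\chi/2$. As usual in first-order complexity, the supremum ranges over all dimensions.

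Our baseline is Algorithm 2 of [1], which we call *$K$-step TD*. It takes $K$ gradient steps of size $\alpha$ in $w$ and then copies $w$ into $\theta$.

**Proposition 1.** Let $\kappa\ge2$. For every $K$ and $\alpha$, the worst-case rate per query of $K$-step TD is at least $1-2(1-\eta)/\kappa$, both on $\mathcal E$ and on $\mathcal L$ (with $\eta=\gamma$). For $K=1$ and $\alpha=1/L$ it is at most $\sqrt{1-(1-\eta^2)/\kappa}$ on both classes.

Freezing the target, by itself, therefore does not improve the order of the worst-case cost.

## 4 Revisiting the Worst-Case Example of Optimization

The classical hard problem for gradient methods is a tridiagonal quadratic [7]. Each query moves information by one coordinate, while the solution is spread over about $\sqrt\kappa$ coordinates. We add a target force that spreads it further. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad c=\frac{(\sqrt L+\sqrt\mu)^2}4,$$

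so that $c(1-\rho)^2=\mu$ and $c(1+\rho)^2=L$. Let $Z$ be the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb R^n$, with indices modulo $n$. Consider

$$M=c\,(I-\rho Z^{-1})(I-\rho Z),\qquad B=c\eta\,(I-\rho Z^{-1})(Z-\rho I).\tag{4}$$

Since $|z-\rho|=|1-\rho z|$ on the unit circle, condition (3) holds.

One exact step of (1) multiplies the error by $M^{-1}B=\eta(Z-\rho I)(I-\rho Z)^{-1}$. This is $\eta$ times an orthogonal matrix, and that matrix moves slowly varying vectors forward by about $(1+\rho)/(1-\rho)=\sqrt\kappa$ coordinates. A signal survives about $1/(1-\eta)$ such steps. Yet $M$ and $B$ connect only neighboring coordinates, so a query advances by just one.

The calculation behind this picture is

$$M-B=c(1+\rho\eta)(I-\rho Z^{-1})(I-qZ),\qquad q=\frac{\rho+\eta}{1+\rho\eta}.\tag{5}$$

With a suitable $b$, the $j$th coordinate of $\theta^\star$ is proportional to $q^j$.

The next proposition turns such a factorization into a lower bound. An *embedding* of a linear problem $(M,B,b)$ is a problem

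$$\big(OMO^\top+\mu(I-OO^\top),\ \ OBO^\top,\ \ Ob\big),$$

where $O$ has orthonormal columns. Embeddings preserve (3) and $\|B\|$.

**Proposition 2.** Let $y\Psi(y)$ be a real polynomial with a root $q\in(0,1)$. For each $n$, let $(M_n,B_n,b_n)$ be a linear problem on $\mathbb R^n$ with

$$M_n-B_n=\Psi(Z^{-1}),\qquad b_n=\Psi(Z^{-1})(I-qZ)^{-1}e_0 .$$

If $\mathcal C\subset\mathcal G$ contains all their embeddings, then $e_T^0(\mathcal C)\ge q^T$ for every $T$. If, in addition, $M_n$ and $B_n$ are linear combinations of $Z^{-1},I,Z$, then $e_T(\mathcal C)\ge q^T$.

Example (4) has not yet been given a Markov chain. In fact, on-policy sampling imposes essentially no restriction beyond (3).

**Proposition 3.** If $M\succ0$ and $\|M^{-1/2}BM^{-1/2}\|<\gamma$, then for every $b$ the problem $(M,B,b)$ arises from a finite on-policy MRP with discount $\gamma$.

## 5 Complexity of Linear TD with Quadratic Loss

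The example turns out to be the worst case, including the constant.

**Theorem 4.** Let $q=(\rho+\gamma)/(1+\rho\gamma)$. For every $T\ge1$,

$$q^T\ \le\ e_T(\mathcal L)\ \le\ 3200\,\kappa\,(T+1)^5\,q^T .$$

Consequently,

$$\chi(\mathcal L)=\sqrt\kappa\cdot\frac{1+\gamma}{1-\gamma}.$$

As $\gamma\to0$ we recover the optimal rate $\rho$ of quadratic minimization. As $\kappa\to1$ we recover the rate $\gamma$ of value iteration. In between, the two complexity indices multiply.

The lower bound remains true if each query returns $b$ and the products of $M$, $B$ and $B^\top$ with both query vectors. It therefore also covers the expected updates of GTD2 and TDC [9].

The upper bound is attained by the following method.

> **Algorithm 1: Optimal Linear TD**
>
> Set $q=\frac{\rho+\eta}{1+\rho\eta}$, $\ \beta=\rho q$, $\ \alpha=\frac{1-q^2}{c(1+\rho\eta)}$ and $\nu=\frac{q(q+\eta)}{1-q^2}$.
>
> Set $x^0$ and all variables with negative index to zero. For $t=0,\dots,T-1$:
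>
> 1. $w^t=x^t+\nu(x^t-x^{t-1})$
> 2. $\theta^t=\beta\theta^{t-1}+(1-\beta)\dfrac{x^t-q^2x^{t-2}}{1-q^2}$
> 3. $v^t=\beta v^{t-1}+\nabla_wH(\theta^t,w^t)$
> 4. $u^t=q^2u^{t-1}+v^t$
> 5. $x^{t+1}=x^t-\alpha u^t$
>
> Return $x^T$.

The method has a single loop and stores a constant number of vectors. Line 2 is a soft target update, whose averaging weight equals the momentum coefficient of line 3.

**Proposition 5.** On every linear problem satisfying (3), and for every $T\ge1$, Algorithm 1 gives

$$\|x^T-\theta^\star\|\le3200\,\kappa\,(T+1)^5q^T\|\theta^\star\|.$$

Neither reversibility of the chain nor commutation of $M$ and $B$ is assumed.

Could a better use of momentum achieve the same rate with one set of parameters? The next theorem shows that the loss is polynomial in $\kappa$.

**Theorem 6.** Let $p=1/(1+\frac2\pi\arccos\gamma)\in(\frac12,1)$. Then

$$\chi^0(\mathcal L)\ge\Big(\frac{\kappa-\gamma}{1-\gamma}\Big)^{p}.$$

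In particular, if $\kappa\ge2$ and $1-\gamma\le(\ln\kappa)^{-2}$, then $\chi^0(\mathcal L)\ge\dfrac{\kappa}{12(1-\gamma)}$.

For $\gamma=0.99$ the exponent exceeds $0.91$. In the regime of the second statement, Proposition 1 shows that plain TD is optimal among target-free methods up to an absolute constant.

The obstacle is that a target-free method sees only $M-B$. The eigenvalues of this matrix can fill a truncated sector of half-angle $\arcsin\gamma$, and momentum helps little on a wide sector. A separate target lets the method treat the symmetric matrix $M$ differently from $B$.

## 6 Complexity of TD with General $H$

The analysis of Algorithm 1 depends on linearity. With different algorithms, we can still determine the complexity of both nonlinear classes.

**Theorem 7.** Let $\Delta=\sqrt{\dfrac{\kappa}{1-\eta}}+\dfrac1{1-\eta}$.

1. For forces in an arbitrary norm, $\ \sqrt\kappa\,\dfrac{1+\eta}{1-\eta}\le\chi(\mathcal G)\le176\,\dfrac{\sqrt\kappa}{1-\eta}$.
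2. For Euclidean forces, $\ \Delta/2\le\chi(\mathcal E)\le32\,\Delta$.
3. For Euclidean forces and $\kappa\ge2$, $\ \chi^0(\mathcal E)\ge\dfrac{\sqrt\kappa}{1-\eta}$.

Up to a constant, on-policy linear TD is therefore already the hardest problem in $\mathcal G$. The Euclidean class is easier. There, too, a target parameter is necessary: giving it up costs at least a factor of order $\min\{\sqrt\kappa,(1-\eta)^{-1/2}\}$.

We describe the two optimal algorithms in turn.

### 6.1 Forces in an Arbitrary Norm (Algorithm 2)

A natural plan is to solve each step of (1) by accelerated gradient descent. The direct analysis needs each solve to have relative accuracy of order $1-\eta$, which adds a logarithmic factor to the rate. We avoid it by carrying a second sequence $z^t$, whose update absorbs the errors of the solves.

We use two published bounds. Let $F$ be convex, with an $L'$-Lipschitz gradient and a minimizer $\bar x$.

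- Starting at $z$, $N$ steps of Nesterov's method return $x'$ with $F(x')-F(\bar x)\le2L'\|z-\bar x\|^2/(N+1)^2$ [20].
- Starting at $x'$, $N$ steps of the method OGM-G of Kim and Fessler return $x$ with $\|\nabla F(x)\|^2\le4L'(F(x')-F(\bar x))/(N+1)^2$ [21].

Each step uses one gradient. Write $x=\mathsf{Solve}_N(F,z)$ for their composition, so that

$$\|\nabla F(x)\|\le\frac{\sqrt8\,L'\,\|z-\bar x\|}{(N+1)^2}.\tag{6}$$

> **Algorithm 2: TD with Accelerated Proximal Updates**
>
> Set $N=\lceil5\sqrt\kappa\,\rceil-1$ and $\theta^0=z^0=0$. For $t=0,1,\dots$:
>
> 1. $\theta^{t+1}=\mathsf{Solve}_N\big(H(\theta^t,\cdot)+\frac\mu2\|\cdot-z^t\|^2,\ z^t\big)$
> 2. $z^{t+1}=z^t-\mu^{-1}\nabla_wH(\theta^t,\theta^{t+1})$

**Proposition 8.** On $\mathcal G$, each iteration of Algorithm 2 makes at most $11\sqrt\kappa$ queries, and

$$\|z^t-\theta^\star\|^2\le(1+\kappa)\Big(1-\frac{1-\eta^2}4\Big)^t\|\theta^\star\|^2 .$$

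The algorithm uses neither $\eta$ nor $\|\cdot\|_\circ$. A target period of order $\sqrt\kappa$ works for every horizon.

### 6.2 Euclidean Forces (Algorithm 3)

In $\mathcal E$, the part of the curvature that opposes the target force is the known quadratic $\frac\mu2\|w\|^2$. We can evaluate this part at $\theta$ instead of $w$, and accelerate the remainder.

> **Algorithm 3: TD with a Leading Target**
>
> Set $\tau=\frac{1-\eta}{4+\sqrt{\kappa(1-\eta)}}$, $\ \alpha=\frac{\tau}{\mu(1-\eta)}$ and $x^0=z^0=0$. For $t=0,1,\dots$:
>
> 1. $w^t=(1-\tau)x^t+\tau z^t$, and write $G_t(\theta)=\nabla_wH(\theta,w^t)+\mu(\theta-w^t)$
> 2. $\theta^t=z^t-\alpha G_t(z^t)$
> 3. $z^{t+1}=z^t-\alpha G_t(\theta^t)$
> 4. $x^{t+1}=(1-\tau)x^t+\tau\theta^t$

**Proposition 9.** On $\mathcal E$, each iteration of Algorithm 3 makes two queries, and

$$\|z^t-\theta^\star\|^2\le\Big(1+\frac\kappa{1-\eta}\Big)(1-\tau)^t\|\theta^\star\|^2 .$$

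This algorithm reverses the usual roles of the two networks. The target moves quickly, and the online parameter is a moving average of targets.

### 6.3 Examples

Algorithm 3 applies under exactly the assumptions of [1, Proposition 5] with $F_\theta<F_w$. Algorithm 2 also covers the following problems, where $\Phi^\top D\Phi\succ0$.

- **Optimal stopping [4].** Take $H=\frac12\|R+\gamma P\max(g,\Phi\theta)-\Phi w\|_D^2$, with a stopping reward $g$ and stationary $d$. The entrywise maximum is nonexpansive, so $\eta=\gamma$ in the norm $\|\Phi x\|_D$. Every discount is allowed.
- **Other losses.** With stationary $d$, replace the squared error by a loss $\ell$ with $0<c_1\le\ell''\le c_2$. The norm $\sqrt{c_1}\|\Phi x\|_D$ gives $\eta=\gamma c_2/c_1$, provided this is below one.
- **Off-policy sampling.** If $d^\top P\le Cd^\top$ entrywise, then $\|Pv\|_D\le\sqrt C\|v\|_D$, and (3) holds with $\eta=\gamma\sqrt C$. When this is below one, Algorithm 1 applies as well.

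## 7 Related Work

The two-force formulation and the guarantee for $K$-step TD on $\mathcal E$ are due to Asadi et al. [1]. The same Euclidean condition appears in performative prediction [28]. Van der Werf, Rozada and Marques [13] give a contraction framework for sampled updates with a frozen target.

Most theory of target networks concerns convergence and stability [10, 11, 14]. Wu, Greenwald and Parr [12] interpret a longer target period as a change of preconditioner. Theorems 4 and 6 measure the advantage of a target when every gradient is counted, and compare against all target-free methods.

The closest complexity results are those of Li, Lan and Pananjady [16]. They prove a lower bound of order $1/(1-\gamma)$ per digit for TD-type methods with linear features, and match this dependence on the horizon. Related lower bounds hold for value iteration [17] and for contractions [15]. To our knowledge, the joint optimal dependence on conditioning and horizon was not known. Inner–outer iterations for linear systems are classical [18], and running an accelerated inner solver gives the order $\sqrt\kappa/(1-\gamma)$ up to logarithms. The content of Theorem 4 is the lower bound and the exact rate.

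Several of our tools come from earlier work.

- Proposition 2 uses the tridiagonal chains and resisting oracles of [6, 7], in the form presented in [19].
- Conformal maps are the standard way to find convergence factors of polynomial iterations [26]. Azizian et al. [27] use this theory to study acceleration in games.
- Algorithm 1 extends Polyak's heavy-ball method [8]. Its analysis is a small-gain argument in the spirit of [25].
- Algorithm 2 adapts the hybrid proximal extragradient step [22]. Removing a logarithm with an inner method that makes the residual small follows Kovalev and Gasnikov [23]. The composition in (6) was observed in [29].
- Algorithm 3 adapts accelerated mirror-prox [24], which treats the sum of a gradient and a monotone operator. Here $\nabla_wH$ need not split into a function of $w$ and a function of $\theta$. We handle this by building the potential from the unknown function $H(\theta^\star,\cdot)$.

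## 8 Open Questions

1. For $\mathcal G$ and $\mathcal E$ we determine $\chi$ only up to absolute constants. What are the exact values?
2. Our lower bounds concern deterministic methods. Does the exact rate of Theorem 4 also hold for randomized ones?
3. We count exact expected gradients. How large must minibatches be for these rates to survive sampling?
4. For target-free methods we prove lower bounds, and show that they are tight only on $\mathcal L$ at long horizons. Does nonlinearity make the separation larger?

## 9 Conclusion

The optimization view of TD leads to a complexity theory with matching upper and lower bounds. In the on-policy linear case, the costs of fitting and bootstrapping multiply exactly. The same product governs nonlinear objectives up to a constant, and Euclidean forces allow a faster method. In each class the optimal order requires a separate target parameter, so target networks have a computational purpose even where they are not needed for stability.

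## 10 Appendix

### Proof of Proposition 1

Consider the scalar problems $(M,B)=(L,0)$ and $(M,B)=(\mu,\eta\mu)$, with $b\neq0$. Both lie in $\mathcal E$. For $\eta=\gamma$, both also lie in $\mathcal L$. The first comes from two states with uniform transitions and features $\pm\sqrt L$. The second comes from one state with feature $\sqrt\mu$.

On the first problem, $K$ queries multiply the error by $(1-\alpha L)^K$. Convergence thus requires $0<\alpha<2/L$, and then $\alpha\mu<1$. On the second problem the multiplier is

$$\eta+(1-\eta)(1-\alpha\mu)^K\ge\big(1-(1-\eta)\alpha\mu\big)^K,$$

by Jensen's inequality. This proves the lower bound.

The upper bound on $\mathcal E$ is [1, Proposition 5]. On $\mathcal L$, put $A=M-B$ and $\|x\|_M^2=x^\top Mx$. Since $L^{-1}I\preceq M^{-1}$,

$$\begin{aligned}\|x-L^{-1}Ax\|^2&\le\|x\|^2-L^{-1}\big(2x^\top Ax-\|Ax\|_{M^{-1}}^2\big)\\&=\|x\|^2-L^{-1}\big(\|x\|_M^2-\|Bx\|_{M^{-1}}^2\big).\end{aligned}$$

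By (3), this is at most $(1-(1-\eta^2)/\kappa)\|x\|^2$. ∎

### Proof of Proposition 2

Let $h(y)=y\Psi(y)/(y-q)$, which is a polynomial, and let $k=\max(1,\deg h)$. Then $\Psi(Z^{-1})=(I-qZ)h(Z^{-1})$ is a combination of $Z^{-k},\dots,Z$. The vector $b_n=h(Z^{-1})e_0$ is supported on $\{-k,\dots,0\}$. The fixed point is

$$(I-qZ)^{-1}e_0=(1-q^n)^{-1}(1,q,\dots,q^{n-1})^\top.$$

Fix a method and $T$, and take $n>(k+1)T$. We construct an embedding $O$ into $\mathbb R^{n+2T+1}$ while the method runs. The answer to a query $(\theta,w)$ is

$$\mu w+O\big[(M_n-\mu I)O^\top w-B_nO^\top\theta-b_n\big].\tag{7}$$

Let $I_0=\emptyset$ and $I_t=\{-kt,\dots,t-1\}$ modulo $n$. After $t$ answers, exactly the columns of $O$ indexed by $I_t$ will have been chosen. Each column, when chosen, is a unit vector orthogonal to the earlier columns and to all vectors queried so far.

Consider query $t+1$. Under this rule, $O^\top w$ and $O^\top\theta$ are supported on $I_t$ and are already determined. The bracket in (7) is then supported on $I_{t+1}$ in either of two cases.

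- The matrices $M_n,B_n$ are combinations of $Z^{-1},I,Z$.
- The query has $\theta=w$, so that the bracket equals $(\Psi(Z^{-1})-\mu I)O^\top w-b_n$.

Choosing the columns in $I_{t+1}\setminus I_t$ therefore determines the answer, consistently with all later choices.

When the method outputs $\hat\theta$, choose the remaining columns to be orthogonal to $\hat\theta$ as well. Each column faces at most $n+2T$ orthogonality constraints, so all choices are possible. Now $O^\top\hat\theta$ vanishes outside $I_T$, and

$$\frac{\|\hat\theta-\theta^\star\|^2}{\|\theta^\star\|^2}\ge\frac{\sum_{j=T}^{n-kT-1}q^{2j}}{\sum_{j=0}^{n-1}q^{2j}}\longrightarrow q^{2T}\qquad(n\to\infty).$$

In the first case $B_n^\top$ is also a combination of $Z^{-1},I,Z$. The same construction therefore handles the stronger oracle described after Theorem 4. ∎

### Proof of Proposition 3

Choose an integer $N\ge2$ so large that

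$$V=\frac{M^{-1/2}BM^{-1/2}}{\gamma(1-1/N)}$$

has norm at most one. The standard dilation

$$U=\begin{pmatrix}V&(I-VV^\top)^{1/2}\\(I-V^\top V)^{1/2}&-V^\top\end{pmatrix}$$

is an orthogonal matrix.

Take states $(\sigma,i,j)$ with $\sigma=\pm1$, $1\le i\le2n$ and $0\le j<N$. If $j<N-1$, the chain moves to $(\sigma,i,j+1)$. Otherwise it moves to a uniformly random state with $j=0$. The chain is irreducible, and its stationary distribution is uniform.

Attach to each state the vector $\xi=\sigma\sqrt{2n}\,(U^\top)^je_i$, and let $\xi'$ be the vector at the next state. Within each layer $j$, the average of $\xi\xi^\top$ is $I$. For $j<N-1$ we have $\xi'=U^\top\xi$. In the last layer, $\xi'$ has conditional mean zero. Hence

$$\mathbb E[\xi\xi^\top]=I,\qquad\mathbb E[\xi\xi'^\top]=(1-1/N)U.$$

Let the feature vector $\phi$ be $M^{1/2}$ times the first $n$ coordinates of $\xi$, and let the reward be $\phi^\top M^{-1}b$. Then $\Phi^\top D\Phi=M$, $\gamma\Phi^\top DP\Phi=B$ and $\Phi^\top DR=b$. ∎

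### A scalar inequality

Proposition 5 rests on an inequality between three polynomials. With $q=(\rho+\eta)/(1+\rho\eta)$, define

$$\begin{aligned}a(y)&=(q-y)(1-qy)(1-\rho y)^2,\\ m(y)&=\frac{y(1-\rho y)\,[\,1+q\eta-(q+\eta)y\,]}{1+\rho\eta},\\ f(y)&=\frac{(1-\rho^2)\,y(1-y^2)}{(1+\rho\eta)^2},\end{aligned}$$

and put $p_\lambda=a/\lambda+m$.

**Proposition 10.** For $(1-\rho)^2\le\lambda\le(1+\rho)^2$ and complex $y$ with $|y|<1$,

$$|p_\lambda(y)|\ge\frac q4(1-|y|)^4,\qquad\eta|f(y)|\le|y|\,|p_\lambda(y)|.$$

*Proof.* By continuity we may take $\lambda$ in the open interval. Put $k=\eta(1-\rho^2)/(1+\rho\eta)^2>0$, so that $\eta f(y)=ky(1-y^2)$. The definition of $q$ gives

$$q-k=\frac{\rho(1+q\eta)}{1+\rho\eta},\qquad q+k=\frac{q+\eta}{1+\rho\eta},\qquad1+q^2=\frac{1+q\eta+\rho(q+\eta)}{1+\rho\eta}.$$

Comparing coefficients, we obtain

$$(y-\rho)\,\frac{1+q\eta-(q+\eta)y}{1+\rho\eta}=k(1-y^2)-(q-y)(1-qy).$$

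It follows that

$$E(y):=\frac{(y-\rho)\,p_\lambda(y)}{y^2(1-\rho y)}=k\Big(\frac1y-y\Big)+\Big(1-\frac qy\Big)(1-qy)\Big(1-\frac{(1-\rho y)(1-\rho/y)}\lambda\Big).$$

On the unit circle $y=e^{i\vartheta}$, this reads

$$E(y)=|1-qy|^2\Big(1-\frac{|1-\rho y|^2}\lambda\Big)-2ik\sin\vartheta.\tag{8}$$

So $E$ is positive at $\vartheta=0$ and negative at $\vartheta=\pi$. It lies in the lower half-plane for $0<\vartheta<\pi$ and in the upper half-plane for $\pi<\vartheta<2\pi$. Thus $E$ does not vanish on the circle, and its winding number is $-1$.

Inside the disc, $E$ has a double pole at $0$, because $p_\lambda(0)=q/\lambda\neq0$. Its zeros there are $\rho$ together with the zeros of $p_\lambda$, counted with multiplicity. By the argument principle, $p_\lambda$ has no zero in the closed disc. Since it has degree four and $\lambda\le4$, factoring gives

$$|p_\lambda(y)|\ge|p_\lambda(0)|(1-|y|)^4\ge\frac q4(1-|y|)^4.$$

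On the circle, $|y-\rho|=|1-\rho y|$, so (8) gives $|p_\lambda|=|E|\ge2k|\sin\vartheta|=\eta|f|$. Therefore $\eta f/p_\lambda$ is holomorphic and bounded by one in the disc. It vanishes at $0$, and the Schwarz lemma gives the second inequality. ∎

### Proof of Proposition 5

Dividing $M,B,b$ by $c$ leaves the iterates unchanged, so assume $c=1$. Then the eigenvalues of $M$ lie in $[(1-\rho)^2,(1+\rho)^2]$, and $\|M\|,\|B\|\le4$.

Let $X=\sum_{t\ge0}x^ts^t$ as a formal power series, and define $W$ and $\Theta$ likewise. The algorithm gives

$$W=(1+\nu-\nu s)X,\qquad\Theta=\frac{(1-\beta)(1-q^2s^2)}{(1-q^2)(1-\beta s)}X,$$

$$(1-s)(1-q^2s)(1-\beta s)X=-\alpha s\Big(MW-B\Theta-\frac b{1-s}\Big).$$

Multiply the last equation by $q(1-\beta s)$ and substitute $y=qs$. Using $1-\beta=(1-\rho^2)/(1+\rho\eta)$, we get

$$\mathbf P(y)X=\frac{\alpha y(1-\rho y)}{1-s}\,b,\qquad\mathbf P(y):=a(y)I+m(y)M-f(y)B.$$

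The error series is $Y=X-\theta^\star/(1-s)=\sum_t(x^t-\theta^\star)q^{-t}y^t$. Since $b=(M-B)\theta^\star$, it satisfies

$$\mathbf P(y)Y=\frac{q\,\Gamma(y)}{q-y}\,\theta^\star,\qquad\Gamma(y):=\alpha y(1-\rho y)(M-B)-\mathbf P(y).\tag{9}$$

*The right side of (9).* We have $a(q)=0$ and $m(q)=f(q)=\alpha q(1-\rho q)$, so $\Gamma(q)=0$. On the closed unit disc, $|a|\le16$, $|m|\le8$ and $|f|\le2$. Also $\alpha\le1$. Hence $\|\Gamma\|\le16+16+32+8=72$ there.

As $\Gamma$ has degree at most four, Bernstein's inequality gives $\|\Gamma'\|\le288$ on the disc. The right side of (9) is therefore a polynomial of norm at most $288\,q\|\theta^\star\|$ there.

*The inverse of $\mathbf P$.* With $V=M^{-1/2}BM^{-1/2}$, write

$$\mathbf P=M^{1/2}\big(aM^{-1}+mI-fV\big)M^{1/2}.$$

The matrix $aM^{-1}+mI$ is normal. Its eigenvalues are $p_\lambda(y)$, where $\lambda$ ranges over the spectrum of $M$. Since $\|V\|\le\eta$, Proposition 10 shows that the smallest singular value of the middle factor is at least

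$$\min_\lambda|p_\lambda(y)|-\eta|f(y)|\ge(1-|y|)\min_\lambda|p_\lambda(y)|\ge\frac q4(1-|y|)^5 .$$

Moreover $\|M^{-1}\|\le(1-\rho)^{-2}\le\kappa$. Thus $\mathbf P(y)$ is invertible for $|y|<1$, with $\|\mathbf P(y)^{-1}\|\le4\kappa q^{-1}(1-|y|)^{-5}$.

*The coefficients.* Because $\mathbf P(0)=qI$, equation (9) has a unique formal solution. So $Y$ is the Taylor series of a function holomorphic in the open disc, and

$$\|Y(y)\|\le1152\,\kappa\,(1-|y|)^{-5}\|\theta^\star\|.$$

Cauchy's estimate on $|y|=T/(T+1)$ gives

$$q^{-T}\|x^T-\theta^\star\|\le1152\,e\,\kappa\,(T+1)^5\|\theta^\star\|.$$

Finally, $1152\,e<3200$. ∎

### Proof of Theorem 4

The upper bound is Proposition 5 with $\eta=\gamma$.

For the lower bound, take (4) with any $\eta\in(0,\gamma)$. By Proposition 3, all its embeddings belong to $\mathcal L$. By (5), Proposition 2 applies with $y\Psi(y)=c(1+\rho\eta)(1-\rho y)(y-q)$, and gives

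$$e_T(\mathcal L)\ge\Big(\frac{\rho+\eta}{1+\rho\eta}\Big)^T.$$

Let $\eta\uparrow\gamma$. The formula for $\chi$ follows from

$$\frac{1+q}{1-q}=\frac{1+\rho}{1-\rho}\cdot\frac{1+\gamma}{1-\gamma},\qquad\frac{1+\rho}{1-\rho}=\sqrt\kappa.$$

∎

### Hard problems for target-free methods

Theorem 6 and the last part of Theorem 7 both use the following consequence of Proposition 2.

**Proposition 11.** Suppose that $y\Psi(y)$ is holomorphic in the open unit disc, is continuous on the closed disc, has real Taylor coefficients, and vanishes at $q\in(0,1)$. Let $\eta'<\eta$.

1. If for every $|y|=1$ there is $\lambda\in[\mu,L]$ with $|\Psi(y)-\lambda|\le\eta'\lambda$, then $e_T^0(\mathcal L)\ge q^T$ for $\gamma=\eta$.
2. If for every $|y|=1$ there is $\lambda\in[\mu,L]$ with $|\Psi(y)-\lambda|\le\eta'\mu$, then $e_T^0(\mathcal E)\ge q^T$.

*Proof.* The Fejér means of $h(y)=y\Psi(y)/(y-q)$ are real polynomials converging uniformly to $h$ on the circle. Choose one, $\tilde h$, such that $\tilde\Psi(y)=(y-q)\tilde h(y)/y$ satisfies $|\tilde\Psi-\Psi|<(\eta-\eta')\mu$ on the circle.

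For each $n$th root of unity $y$, choose $\lambda(y)$ as in the hypothesis, with $\lambda(\bar y)=\lambda(y)$. Define

$$M_n=\lambda(Z^{-1}),\qquad B_n=M_n-\tilde\Psi(Z^{-1}).$$

Both matrices are real and diagonal in the Fourier basis, and $\mu I\preceq M_n\preceq LI$.

In case 1, $\|M_n^{-1/2}B_nM_n^{-1/2}\|<\eta$, so all embeddings lie in $\mathcal L$ by Proposition 3. In case 2, $\|B_n\|<\eta\mu$, so all embeddings lie in $\mathcal E$. Apply Proposition 2 to $\tilde\Psi$. ∎

### Proof of Theorem 6

Fix $\eta'\in(0,\gamma)$. Put $\vartheta=\arcsin\eta'$ and $p'=\pi/(2\pi-2\vartheta)$. Using the principal power, define

$$\omega(y)=\Big(\frac{1-y}{1+y}\Big)^{1/p'},\qquad v(y)=\frac{\omega(y)}{\omega(y)-1},\qquad\Psi(y)=\mu(1-\eta')+(L-\mu)v(y).$$

On the closed disc, $|\arg\omega|\le\pi-\vartheta$. So $\omega-1$ vanishes only at $y=0$, and this zero is simple. Also $v$ extends continuously with $v(1)=0$ and $v(-1)=1$. Hence $y\Psi(y)$ has the regularity required by Proposition 11.

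The function $\Psi$ vanishes where $\omega=(1-\eta')/(\kappa-\eta')$. This happens at the point $q\in(0,1)$ with

$$\frac{1+q}{1-q}=\Big(\frac{\kappa-\eta'}{1-\eta'}\Big)^{p'}.$$

Now let $|y|=1$ and $y\ne\pm1$. Then $-1/\omega$ has argument $\pm\vartheta$. So $1/v=1-1/\omega$ has real part at least one and argument in $[-\vartheta,\vartheta]$. With $\lambda_0=1/\operatorname{Re}(1/v)\in(0,1]$,

$$|v-\lambda_0|=\lambda_0\,\frac{|\operatorname{Im}(1/v)|}{|1/v|}\le\lambda_0\sin\vartheta=\eta'\lambda_0 .$$

At $y=\pm1$ the bound $|v-\lambda_0|\le\eta'\lambda_0$ holds with $\lambda_0=v$. In all cases, $\lambda=\mu+(L-\mu)\lambda_0$ lies in $[\mu,L]$ and satisfies

$$|\Psi(y)-\lambda|\le\eta'\mu+\eta'(L-\mu)\lambda_0=\eta'\lambda.$$

Apply Proposition 11 and let $\eta'\uparrow\gamma$. Then $p'\to p$, which proves the first claim.

For the second, put $\delta=1-\gamma$. Convexity of $\arcsin$ gives $\arccos\gamma=2\arcsin\sqrt{\delta/2}\le\frac\pi2\sqrt\delta$. Hence $1-p\le\sqrt\delta$. Since $\kappa/2\le\kappa-\gamma\le\kappa$,

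$$\Big(\frac{\kappa-\gamma}\delta\Big)^p\ge\frac\kappa{2\delta}\,\delta^{\sqrt\delta}\,\kappa^{-\sqrt\delta}\ge\frac\kappa{2\delta}\,e^{-2/e}e^{-1}\ge\frac\kappa{12\delta}.$$

∎

### Proof of Proposition 8

In this proof and the next, we translate coordinates so that $\theta^\star=0$. We write $R_0$ for the distance from the starting point to $\theta^\star$. Both proofs use the identity

$$\|z^+\|^2=\|z\|^2-2\langle z-z^+,x\rangle+\|z^+-x\|^2-\|z-x\|^2,\tag{10}$$

which holds for any three vectors.

An iteration makes $2N+1\le11\sqrt\kappa$ queries. Write $\theta=\theta^t$, $z=z^t$, $x=\theta^{t+1}$, $z^+=z^{t+1}$ and $g=\nabla_wH(\theta,x)$.

*The inner solve.* The function $F=H(\theta,\cdot)+\frac\mu2\|\cdot-z\|^2$ is $2\mu$-strongly convex and has a $2L$-Lipschitz gradient. Let $\bar x$ be its minimizer, and put $r=\nabla F(x)/\mu=x-z^+$. By (6),

$$\|r\|\le\frac{2\sqrt8}{25}\|z-\bar x\|\le\frac13\|z-\bar x\|.$$

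Strong convexity gives $\|x-\bar x\|\le\|r\|/2\le\frac16\|z-\bar x\|$. Therefore

$$\|x-z\|\ge\tfrac56\|z-\bar x\|\ge2\|r\|.\tag{11}$$

*The two forces.* Let $S(u)=\langle\nabla_wH(0,u),u\rangle$. Since $\nabla_wH(0,0)=0$, the assumptions give $\mu\|u\|^2\le S(u)\le L\|u\|^2$ and $S(u)\ge\|u\|_\circ^2$. Consequently

$$2\langle g,x\rangle\ge2S(x)-2\eta\|\theta\|_\circ\|x\|_\circ\ge S(x)-\eta^2S(\theta).\tag{12}$$

*The potential.* Put $V_t=\mu\|z^t\|^2+\eta^2S(\theta^t)$. Multiply (10) by $\mu$, and use $z-z^+=g/\mu$ with (11) and (12):

$$V_{t+1}\le V_t-(1-\eta^2)S(x)-3\mu\|r\|^2 .$$

On the other hand,

$$V_{t+1}=\mu\|x-r\|^2+\eta^2S(x)\le3\big(S(x)+\mu\|r\|^2\big).$$

Together these give $\big(1+\frac{1-\eta^2}3\big)V_{t+1}\le V_t$, and hence $V_{t+1}\le\big(1-\frac{1-\eta^2}4\big)V_t$. The result follows from $V_0\le(\mu+L)R_0^2$. ∎

### Proof of Proposition 9

Put $\delta=1-\eta$, so that $\tau=\alpha\mu\delta$. Define

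$$F(w)=H(0,w)-H(0,0)-\tfrac\mu2\|w\|^2 .$$

This function is convex and has an $L$-Lipschitz gradient. It vanishes at $0$ together with its gradient, so $F\ge0$. Drop the index $t$, and mark the next iterate with $+$. We have

$$G(\theta)=\nabla F(w)+\mu\theta+\big[\nabla_wH(\theta,w)-\nabla_wH(0,w)\big].$$

Thus $G$ is $2\mu$-Lipschitz, and $\langle G(\theta),\theta\rangle\ge\langle\nabla F(w),\theta\rangle+\mu\delta\|\theta\|^2$.

Apply (10) with $\theta$ as the third vector. Since $z-z^+=\alpha G(\theta)$ and $z^+-\theta=\alpha(G(z)-G(\theta))$,

$$\|z^+\|^2\le\|z\|^2-2\alpha\langle\nabla F(w),\theta\rangle-2\tau\|\theta\|^2-(1-4\alpha^2\mu^2)\|z-\theta\|^2.\tag{13}$$

Next, $x^+-w=\tau(\theta-z)$. Smoothness, followed by convexity at the points $x$ and $0$, gives

$$\begin{aligned}F(x^+)&\le F(w)+\langle\nabla F(w),(1-\tau)x+\tau\theta-w\rangle+\tfrac{L\tau^2}2\|z-\theta\|^2\\&\le(1-\tau)F(x)+\tau\langle\nabla F(w),\theta\rangle+\tfrac{L\tau^2}2\|z-\theta\|^2 .\end{aligned}\tag{14}$$

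Let $V=\|z\|^2+\frac{2\alpha}\tau F(x)$. Add $2\alpha/\tau$ times (14) to (13), and use $2\|\theta\|^2\ge\|z\|^2-2\|z-\theta\|^2$. This yields

$$V^+\le(1-\tau)V-\big(1-4\alpha^2\mu^2-\alpha L\tau-2\tau\big)\|z-\theta\|^2 .$$

With $k=\sqrt{\kappa\delta}$ we have $\alpha\mu=1/(4+k)$, and so

$$4\alpha^2\mu^2+\alpha L\tau+2\tau\le\frac{4+k^2+2(4+k)}{(4+k)^2}\le1 .$$

Hence $V^+\le(1-\tau)V$. Initially $V\le(1+\alpha L/\tau)R_0^2=(1+\kappa/\delta)R_0^2$. ∎

### Proof of Theorem 7

Put $\delta=1-\eta$. We use $1/(1-q)\le\chi\le2/(1-q)$, and the inequality $(1-x)^a\le1-ax$ for $a,x\in[0,1]$.

*Part 1.* The lower bound follows from Theorem 4 and $\mathcal L\subset\mathcal G$. Proposition 8 gives

$$q(\mathcal G)\le\Big(1-\frac\delta4\Big)^{1/(22\sqrt\kappa)}\le1-\frac\delta{88\sqrt\kappa},$$

which proves the upper bound.

*Part 2.* Proposition 9 gives $q(\mathcal E)\le(1-\tau)^{1/4}\le1-\tau/4$. So $\chi(\mathcal E)\le8/\tau\le32\Delta$.

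For the lower bound, take

$$M_n=\mu I+\tfrac{L-\mu}4(2I-Z-Z^{-1}),\qquad B_n=\eta\mu Z.$$

All embeddings lie in $\mathcal E$. Here $y\Psi(y)=\mu(y-\eta)-\frac{L-\mu}4(1-y)^2$. This polynomial has a root $q\in(\eta,1)$ with

$$\frac1{1-q}=\frac{1+\sqrt{1+(\kappa-1)\delta}}{2\delta}\ge\frac{1+\sqrt{\kappa\delta}}{2\delta}=\frac\Delta2 .$$

Proposition 2 completes this part.

*Part 3.* Fix $\eta'\in(0,\eta)$. Put $r=\eta'\mu$ and $\ell=L-\mu+3r$. Since $\kappa\ge2$, we have $\ell>4r$.

For $\zeta\notin[-2r,2r]$, let $J(\zeta)$ be the solution of $J+r^2/J=\zeta$ with $|J|>r$. This inverse Joukowski map is holomorphic. It extends continuously to each of the closed upper and lower half-planes. Define

$$X(y)=-\frac{\ell(1-y)^2}{4y},\qquad\Psi(y)=\mu+J\big(X(y)-2r\big).$$

The map $X$ sends the punctured disc to $\mathbb C\setminus[0,\ell]$, and sends each half-disc into one half-plane. So $\Psi$ is holomorphic in the disc except for a simple pole at $0$, and it extends continuously to the circle. It is real on the real axis.

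On the circle, $X\in[0,\ell]$. If $X\le4r$, then $|\Psi-\mu|=r$. Otherwise $\Psi$ is real and lies in $[\mu+r,L+r]$. In both cases $\Psi$ is within $\eta'\mu$ of $[\mu,L]$.

Finally, $\Psi$ vanishes where $J=-\mu$, that is, where $X=-\mu(1-\eta')^2$. This happens at a point $q\in(0,1)$ with

$$\Big(\frac{1+q}{1-q}\Big)^2=1+\frac{\ell}{\mu(1-\eta')^2}=\frac{\kappa+\eta'+\eta'^2}{(1-\eta')^2}\ge\frac\kappa{(1-\eta')^2}.$$

Apply the second part of Proposition 11 and let $\eta'\uparrow\eta$. ∎
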